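# The Exact Extent of Monotone Wisdom in Degree-Weighted Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In degree-weighted DeGroot learning, agents weight each neighbor in proportion to the neighbor's degree raised to a power $\alpha$. Cheng, Han, Tong, Wu, and Xing showed, in a block model with two degree levels, that raising $\alpha$ can only harm wisdom. We determine exactly how much of this survives on arbitrary connected, aperiodic, undirected networks. One law is universal: if wisdom fails at some $\alpha\in(-1,0]$, it fails throughout $[\alpha,1]$. There is no other law, since the sets of exponents at which a sequence of networks can be unwise are precisely the $G_{\delta\sigma}$ sets obeying this one. We give the corresponding characterizations when the largest influence converges at every exponent, and when all degrees are much larger than $\sqrt{n\log n}$. We also construct $m$-group stochastic block models that lose wisdom at least $\lfloor m(m-1)/6\rfloor$ times as $\alpha$ grows, and block models whose second eigenvalue approximates any continuous $[0,1]$-valued function on a compact interval of exponents. (JEL D83, D85)

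## 1. Introduction

Does deference to popular people make a society less likely to learn the truth? Cheng, Han, Tong, Wu, and Xing (2025), henceforth CHTWX, study this question in a DeGroot model where a neighbor of degree $d$ receives weight proportional to $d^\alpha$. Their comparative statics concern expected networks with two degree levels. When the high-degree agents are boundedly many, wisdom holds below a threshold value of $\alpha$ and fails above it. Convergence speed changes direction at most twice.

This paper asks how far these conclusions can be extended. Call a growing sequence of networks a *society*, and call the set of exponents at which it is unwise its *failure set*. In the two-level model, the failure set is a half-line. We find all possible failure sets.

**Wisdom.** Part of the monotonicity holds on every undirected network. If a society is unwise at some $\alpha\in(-1,0]$, it remains unwise up to $\alpha=1$. Mild resistance to popularity, such as $\alpha=-1/2$, is therefore wise whenever equal weighting is, and sometimes when equal weighting is not.

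Our main theorem is the converse. Subject only to this law and to a necessary topological condition, every set is a failure set. For example, a society can be unwise exactly at the positive rational exponents. Table 1 summarizes the theorem.

**Table 1. The Possible Failure Sets**

| Class of societies | Complete list of restrictions | Topological type |
|---|---|---|
| All | Failure at $\alpha\in(-1,0]$ forces failure on $[\alpha,1]$ | $G_{\delta\sigma}$ |
| Largest influence converges at every exponent | The same; also, failure at $-1$ forces failure on all or none of $(-1,1]$ | $F_\sigma$ |
| Minimum degree $\gg\sqrt{n\log n}$ | No failure in $[-3/2,1]$ | $G_{\delta\sigma}$ |

*Notes:* Each row is necessary and sufficient. An $F_\sigma$ set is a countable union of closed sets. A $G_{\delta\sigma}$ set is a countable union of countable intersections of open sets.

**Block Models.** Three groups suffice for greater deference to popularity to restore wisdom. With $m$ groups, wisdom can be lost $\lfloor m(m-1)/6\rfloor$ times, in both the expected and the realized network. The order $m^2$ is optimal for expected networks whose largest influence converges at every exponent.

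**Convergence Speed.** Speed obeys no monotonicity law, even under all the standing assumptions of CHTWX. On a compact interval of exponents, the second eigenvalue of a block model can follow any continuous curve in $[0,1]$ to any accuracy.

### Literature Review

The learning model goes back to DeGroot (1974) and, in economics, to DeMarzo, Vayanos, and Zwiebel (2003). Golub and Jackson (2010) give the criterion for wisdom used here, and Golub and Jackson (2012) study speed in block models under equal weighting. The closest work is CHTWX. Our results delimit their Proposition 3 on wisdom and their Propositions 4 and 5 on speed.

The learning matrix is also the transition matrix of the degree-biased random walk of Gómez-Gardeñes and Latora (2008). In the mean-field approximation, its stationary distribution is proportional to $d^{1+\alpha}$ and is most even at $\alpha=-1$ (Fronczak and Fronczak 2009). Bonaventura, Nicosia, and Latora (2014) show, numerically and by approximation, that degree correlations move the best exponent into $(-1,0)$ in real networks. We know of no earlier comparison of wisdom across exponents that holds on every network, and no earlier description of the possible failure sets.

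We borrow four ideas. Bollobás and Erdős (1998) bound the sum of $(d_id_j)^\alpha$ over links, for $|\alpha|\le1$, by combining a bound at $\alpha=1$ with convexity, and Theorem 1 builds on this. Our constructions use the polynomials of Bernstein (1912). Lemma B.4 is a variant of the description of convergence sets by Hahn (1919) and Sierpiński (1921). Theorem 4 combines the two-group eigenvalue formula of CHTWX with a product construction familiar from maximal correlation (Witsenhausen 1975).

## 2. Model: Networks and Failure Sets

A *network* is a connected, non-bipartite, undirected graph without self-links. It has $n$ agents, adjacency matrix $\mathbf A$, and degrees $d_i$. Beliefs evolve by $\mathbf b(t+1)=\mathbf T\mathbf b(t)$, where
$$T_{ij}=\frac{A_{ij}d_j^\alpha}{\sum_{j'}A_{ij'}d_{j'}^\alpha}.$$

**Influence.** Give the link $ij$ the *weight* $(d_id_j)^\alpha$. The *strength* of agent $i$, the total strength, and the *influence* of agent $i$ are
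$$S_i(\alpha)=\sum_jA_{ij}(d_id_j)^\alpha,\qquad Z(\alpha)=\sum_iS_i(\alpha),\qquad s_i(\alpha)=\frac{S_i(\alpha)}{Z(\alpha)}.\tag{1}$$
The vector $\mathbf s$ is stationary for $\mathbf T$. Beliefs converge to $\sum_is_ib_i(0)$ at the geometric rate $|\lambda_2(\mathbf T)|$, the second-largest modulus of an eigenvalue (CHTWX, Proposition 1). Write $\bar s(\alpha)=\max_is_i(\alpha)$. Every link has two endpoints, so $\bar s\le1/2$.

**Wisdom.** A *society* specifies a network on $n$ agents for every large $n$. It is *wise at* $\alpha$ if $\bar s_n(\alpha)\to0$. When initial beliefs are i.i.d. noisy, unbiased signals, this is equivalent to the consensus converging in probability to the truth (Golub and Jackson 2010).

**Definition 1.** The *failure set* of a society is
$$U=\{\alpha\in\mathbb R:\ \limsup_n\bar s_n(\alpha)>0\}.$$
The society is *stable* if $\bar s_n(\alpha)$ converges for every $\alpha$. It is *dense* if $\min_id_i/\sqrt{n\log n}\to\infty$.

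**Stochastic Block Models.** A block model has a fixed number $m$ of groups. The group sizes $n_k$ and linking probabilities $p_{kl}$ may depend on $n$. Links are independent, and all expected degrees are positive. The *expected network* is $\mathbb E\mathbf A$, to which (1) and Definition 1 apply unchanged.

CHTWX make three standing assumptions. The expected network is dense; every $np_{kl}$ is at most a constant times the smallest expected degree; and $|\lambda_2|$ for the expected network is bounded away from one.

## 3. General Results

We first give three inequalities that hold in every network.

**Theorem 1.** *In every network, for every agent $i$:*

*(i) If $-1<\alpha\le0$ and $\alpha\le\beta\le1$, then*
$$s_i(\beta)\ \ge\ s_i(\alpha)^{(1+\beta)/(1+\alpha)}.$$

*(ii) If $-1\le\alpha\le0\le\beta\le1$, then*
$$s_i(\alpha)\ \ge\ \bar s(-1)^{\beta-\alpha}\,s_i(\beta).$$

*(iii) If $-3/2\le\alpha\le1$ and $\delta$ is the minimum degree, then $s_i(\alpha)\le n/\delta^2$.*

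**Example 1 (Part (i) Is Sharp).** Take a clique on $k$ agents and a star with $\lfloor xk^2\rfloor$ leaves, and link the center of the star to one member of the clique. For $\alpha\in(-1,1]$, the center's influence tends to $x^{1+\alpha}/(1+2x^{1+\alpha})$ as $k\to\infty$. If we then let $x\to0$, the ratio of the two sides of (i) tends to one.

Parts (i) and (ii) lead to two laws for a set $U\subseteq\mathbb R$.

- **(L1)** If $\alpha\in U\cap(-1,0]$, then $[\alpha,1]\subseteq U$.
- **(L2)** If $-1\in U$, then $U\cap[-1,1]$ is either $\{-1\}$ or $[-1,1]$.

Our main result is that Theorem 1 accounts for every restriction on failure sets beyond their topological type.

**Theorem 2.** *Let $U\subseteq\mathbb R$.*

*(a) $U$ is the failure set of some society if and only if it is $G_{\delta\sigma}$ and satisfies (L1).*

*(b) $U$ is the failure set of some stable society if and only if it is $F_\sigma$ and satisfies (L1) and (L2).*

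*(c) $U$ is the failure set of some dense society if and only if it is $G_{\delta\sigma}$ and disjoint from $[-3/2,1]$.*

**Sketch of Proof.** Complete proofs are in Appendices A and B. Theorem 1 rests on the log-convexity of $S_i$ and $Z$, together with the bounds $S_i(-1)\le1$ and $Z(1)\le Z(0)^2$. It gives necessity in Theorem 2.

For sufficiency, suppose that the number of links with degree product $2^k$ is proportional to $\binom rk$, and that one agent holds a chosen fraction of the links of each kind. Her influence is then a Bernstein polynomial in $2^\alpha/(1+2^\alpha)$, so it can approximate any continuous function with values in $[0,1/2]$.

The difficulty is that prescribing degrees requires additional links, which carry weight of their own. We arrange all links in three layers, with total weights of order $1$, $n^{1+\alpha}$, and $n^{2\alpha}$. These dominate for $\alpha<-1$, $|\alpha|<1$, and $\alpha>1$, respectively. The middle layer supplies the neighbors that the other two need, and the three can be programmed separately. ∎

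**Corollary 1 (Ranking of Learning Rules).** *Let $\alpha\ne\beta$. Every society that is wise at $\beta$ is also wise at $\alpha$ if and only if $-1<\alpha\le0$ and $\alpha<\beta\le1$. The same holds among stable societies.*

*Proof.* Sufficiency is (L1). For necessity, apply Theorem 2(b) to $U=[\alpha,1]$ if $\alpha\in(-1,0]$, and to $U=\{\alpha\}$ otherwise. ∎

**Remark 1.** The construction also controls the size of the failure. For every continuous $f:\mathbb R\to[0,1/2]$, some society has $\bar s_n\to f$ pointwise outside $[-1,0]$ and $\bar s_n\to0$ on $[-1,0]$.

## 4. Applications

### 4.1 Wisdom with Few Groups

Corollary 1 excludes $\alpha=-1$, the exponent that equalizes influence in the mean-field approximation. A simple society shows why.

**Example 2 (Inverse-Degree Weighting Can Backfire).** Attach a path of two additional agents to a clique. The link between these two agents has weight $2^\alpha$, and the clique has total strength $(1+o(1))n^{2+2\alpha}$. Hence $U=(-\infty,-1]$. At $\alpha=-1$, the agent with a single friend has limiting influence $1/4$.

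The next example keeps a bounded top group and the density assumption of CHTWX, and adds a third degree level.

**Example 3 (Deference Restores Wisdom).** There is one celebrity, a club of $\lceil n^{0.1}\rceil$ agents, and a mass containing everyone else. The celebrity is linked to the whole mass and to nobody else. The club is a clique. Two members of the mass are linked with probability $n^{-0.4}$, and a club member and a mass member with probability $n^{-0.1}$.

By Chernoff's bound, the three degree levels are almost surely asymptotic to $n$, $n^{0.9}$, and $n^{0.6}$. The four classes of links have the following total weights, up to constants.

| Mass–mass | Club–mass | Celebrity–mass | Club–club |
|---|---|---|---|
| $n^{1.6+1.2\alpha}$ | $n^{1+1.5\alpha}$ | $n^{1+1.6\alpha}$ | $n^{0.2+1.8\alpha}$ |

The first class dominates for $\alpha<3/2$ and the last for $\alpha>4$. Each of these is spread evenly over a growing group. Between the two values, endpoints included, the celebrity keeps a positive share. Thus $U=[3/2,4]$.

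The number of such reversals can grow quadratically with the number of groups, and no faster.

**Theorem 3 (Number of Reversals).** *Let $m\ge3$.*

*(a) If the expected network of an $m$-group block model is stable, its failure set has at most $(m^2+m+2)/4$ connected components.*

*(b) Let $r=\lfloor m(m-1)/6\rfloor$. There are exponents*
$$6<\beta_1<\alpha_1<\dots<\beta_r<\alpha_r<7$$
*and an $m$-group block model with a stable, dense expected network such that $\bar s_n(\beta_j)\to0$ and $\bar s_n(\alpha_j)\to1/2$ for every $j$. These limits hold for the expected network and, almost surely, for the realized network.*

**Key Takeaway on Wisdom.** Moving to an exponent in $(-1,0]$ from a larger exponent of at most $1$ never destroys wisdom. Every other change of exponent destroys it in some society.

### 4.2 Convergence Speed

With two groups, CHTWX find that $|\lambda_2|$ has a single peak. Peaks of this kind can be placed anywhere, made narrow, and superimposed.

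**Theorem 4 (Arbitrary Speed Curves).** *Let $I$ be a compact interval, $g:I\to[0,1]$ continuous, and $\varepsilon>0$. There is a block model, with fixed positive group proportions and fixed positive linking probabilities, whose realized network satisfies*
$$\sup_{\alpha\in I}\Big|\,|\lambda_2(\mathbf T(\alpha))|-g(\alpha)\Big|\le\varepsilon$$
*with probability tending to one. The model satisfies the three standing assumptions of CHTWX at every $\alpha$. Its number of groups depends on $g$ and $\varepsilon$.*

**Key Takeaway on Speed.** Without a bound on the number of groups, the standing assumptions give no qualitative prediction about how speed responds to $\alpha$.

## 5. Discussion of the Assumptions

**Comparable Degrees.** Example 3 and Theorem 3(b) violate the second standing assumption of CHTWX, and they must. If all degrees are within a factor $C$ of each other, (1) gives $\bar s(\alpha)\le C^{1+2|\alpha|}/n$, so wisdom holds at every fixed exponent. We therefore analyze the realized networks directly and do not invoke the concentration theorem of CHTWX.

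**Stability.** A society that is not stable can fail at different exponents along different subsequences. This is why (L2) appears only in Theorem 2(b). Our proof of part (c) also uses this freedom, and we do not characterize the societies that are both dense and stable.

## 6. Concluding Remarks

The monotonicity found by CHTWX has a universal core, which Theorem 2 identifies exactly. Predictions beyond this core require information about the network. Our constructions are asymptotic, and we have not tried to keep their populations small. We leave open the leading constant in Theorem 3, which lies between $1/6$ and $1/4$, and the question of which wisdom and speed patterns can occur together.

## Appendix A. Proofs of the Restrictions

### A.1 Proof of Theorem 1

The functions $S_i$ and $Z$ are sums of exponentials in $\alpha$, so they are log-convex. Moreover,
$$S_i(-1)=\frac1{d_i}\sum_j\frac{A_{ij}}{d_j}\le1,\qquad S_i(1)=d_i\sum_jA_{ij}d_j\le d_iZ(0).\tag{A.1}$$
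Summing the second bound over $i$ gives $Z(1)\le Z(0)^2$.

**Part (i).** Let $t=(1+\alpha)/(1+\beta)\in(0,1]$, so that $\alpha=(1-t)(-1)+t\beta$. Log-convexity and (A.1) give $S_i(\alpha)\le S_i(\beta)^t$. It remains to show that $Z(\beta)^t\le Z(\alpha)$.

Define the convex function
$$\psi(x)=\log Z(x)-\frac{1+x}{1+\alpha}\log Z(\alpha).$$
Then $\psi(\alpha)=0$, and $Z(1)\le Z(0)^2$ gives $\psi(1)\le2\psi(0)$. Write $0=(1-\lambda)\alpha+\lambda$, where $\lambda=-\alpha/(1-\alpha)\in[0,1/2)$. By convexity, $\psi(0)\le\lambda\psi(1)$. Hence $(1-2\lambda)\psi(1)\le0$, so $\psi(1)\le0$. Convexity on $[\alpha,1]$ now gives $\psi(\beta)\le0$, as required.

**Part (ii).** By (A.1), the average of $d_id_j$ over the neighbors $j$ of $i$ is at most $Z(0)$. The map $x\mapsto x^\alpha$ is convex and nonincreasing, and $x\mapsto x^\beta$ is concave and nondecreasing. Jensen's inequality gives
$$S_i(\alpha)\ge d_iZ(0)^\alpha,\qquad S_i(\beta)\le d_iZ(0)^\beta.$$
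Log-convexity gives
$$Z(\alpha)\le Z(-1)^{-\alpha}Z(0)^{1+\alpha},\qquad Z(0)^{1+\beta}\le Z(-1)^\beta Z(\beta).$$
Therefore $s_i(\alpha)\ge s_i(0)Z(-1)^\alpha$ and $s_i(\beta)\le s_i(0)Z(-1)^\beta$. The claim follows because $\bar s(-1)\le1/Z(-1)$, by (A.1).

**Part (iii).** If $|\alpha|\le1$, then $T_{ji}\le(n/\delta)^{|\alpha|}/d_j\le n/\delta^2$ for all $j$, and $s_i=\sum_js_jT_{ji}$ obeys the same bound. If $-3/2\le\alpha\le-1$, every agent satisfies
$$n^{1+2\alpha}\le d_j^{1+\alpha}n^\alpha\le S_j(\alpha)\le d_j^{1+\alpha}\delta^\alpha\le\delta^{1+2\alpha}.$$
Thus $s_i\le(n/\delta)^{-2-2\alpha}/\delta\le n/\delta^2$. ∎

### A.2 Necessity in Theorem 2

Each $\bar s_n$ is continuous in $\alpha$, so
$$U=\bigcup_r\bigcap_N\bigcup_{n\ge N}\{\bar s_n>1/r\}$$
is $G_{\delta\sigma}$. In a stable society, $U=\bigcup_{r,N}\bigcap_{n\ge N}\{\bar s_n\ge1/r\}$ is $F_\sigma$. Theorem 1(i) gives (L1), and Theorem 1(iii) gives the restriction on dense societies.

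For (L2), suppose that the society is stable and $-1\in U$. Then $\bar s_n(-1)$ is bounded away from zero. Suppose also that some $\gamma\in(-1,1]$ lies in $U$. It follows that $0\in U$: use (L1) if $\gamma\le0$, and Theorem 1(ii) with $(\alpha,\beta)=(0,\gamma)$ if $\gamma>0$. Now (L1) gives $[0,1]\subseteq U$, and Theorem 1(ii) with $\beta=0$ gives $[-1,0]\subseteq U$. ∎

## Appendix B. Proof of Sufficiency in Theorem 2

Throughout, $K\ge2$ is an integer and $f:\mathbb R\to[0,1/2]$ is continuous. We repeatedly use the following observation. If a class of links carries all but a fraction $\varepsilon$ of the total weight, then ignoring the other terms in (1) changes each influence by at most $\varepsilon$.

### B.1 Labeled Forests

A *labeled forest* $\mathcal F$ is a finite, nonempty, disjoint union of stars, each with a designated center and at least one leaf. Each vertex $v$ has a positive integer label $w_v$, and centers have label $1$. Put
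$$W_v(\alpha)=\sum_{u\sim v}(w_uw_v)^\alpha,\qquad \Phi(\alpha)=\frac{\max_vW_v}{\sum_vW_v}=\frac{\max_cW_c}{2\sum_cW_c},$$
where $c$ ranges over the centers.

**Lemma B.1.** *Some labeled forest has $|\Phi-f|\le1/(2K)$ on $[-K,K]$.*

*Proof.* Let $t=2^\alpha/(1+2^\alpha)$. Choose a continuous $\tilde f:[0,1]\to[0,1/2]$ with $\tilde f(t)=f(\alpha)$ for $|\alpha|\le K$. By Bernstein's theorem, for some $r$ the polynomial
$$P(t)=\sum_{k=0}^r\tilde f(k/r)\binom rkt^k(1-t)^{r-k}$$
is uniformly within $1/(4K)$ of $\tilde f$.

Let $Q=2K$ and $a_k=\lfloor2Q\binom rk\tilde f(k/r)\rfloor$. Take one star whose center $o$ has $a_k$ leaves of label $2^k$ for each $k$; omit this star if it has no leaves. For each $k$, add $Q\binom rk-a_k$ stars with a single leaf of label $2^k$.

Then $\sum_vW_v=2Q(1+2^\alpha)^r$. The share of $o$ is $\sum_k\frac{a_k}{2Q}t^k(1-t)^{r-k}$, which is within $1/(2Q)$ of $P(t)$. Every other vertex has one link, so its share is at most $1/(2Q)$. Hence $|\Phi-P|\le1/(4K)$. ∎

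Let $\ell_c$ be the number of leaves of $c$, and let $\Lambda=\prod_c\ell_c$. For a leaf $u$ of $c$, define the positive integer $y_u=\Lambda w_u/\ell_c$. Suppose that each leaf $u$ is replaced by $J$ agents of degree $Dy_u$, each linked to the center of $u$, and that centers have no other links. Then $c$ has strength
$$\sum_{u\sim c}J\,(J\ell_c\cdot Dy_u)^\alpha=J(JD\Lambda)^\alpha\,W_c(\alpha).\tag{B.1}$$
The factor multiplying $W_c$ is the same for all centers.

### B.2 Joining the Three Layers

A *template* $\mathcal H$ is a finite, nonempty bipartite graph without isolated vertices. We call its two sides *hubs* and *types*. Let $S^{\mathcal H}_h$ and $Z^{\mathcal H}$ be given by (1) for this graph. Its *profile* is
$$\pi(\alpha)=\frac{\max_hS_h^{\mathcal H}(\alpha)}{Z^{\mathcal H}(\alpha)}\quad(-1<\alpha\le1),\qquad \pi(-1)=\frac{\max_hS_h^{\mathcal H}(-1)}{Z^{\mathcal H}(-1)+2},$$
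where $h$ ranges over hubs only. Let
$$C_K=[-K,-1-\tfrac1K]\cup\{-1\}\cup[-1+\tfrac1K,1]\cup[1+\tfrac1K,K].$$
Every real number lies in $C_K$ for all large $K$.

**Lemma B.2.** *Fix $f$, $K$, and $\mathcal H$. For every large $n$, there is a network on $n$ agents such that, for all $\alpha\in C_K$,*
$$|\bar s(\alpha)-\pi(\alpha)|\le1/K\ \text{ if }|\alpha|\le1,\qquad|\bar s(\alpha)-f(\alpha)|\le1/K\ \text{ if }|\alpha|>1.$$

*Proof.* Take $\mathcal F$ from Lemma B.1, with $\nu$ vertices. Let $\mathcal H$ have $\tau$ types. We will fix an integer $B>\nu$, then an integer $M$, and then let $N\to\infty$. Put $E=B\max_vw_v$. The network has five parts.

1. The hubs of $\mathcal H$ and, for each type, $MN$ followers linked to the hubs adjacent to that type.
2. A complete bipartite graph between a set $X$ of $E$ agents and a set $Y$ of $EN$ agents. Fix $x_0\in X$.
3. A copy $\mathcal F^-$ of $\mathcal F$. Each of its vertices $v$ is linked to $x_0$, and to further members of $X$ until its degree is $Bw_v$.
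4. A copy $\mathcal F^+$ of $\mathcal F$. Each of its vertices $v$ is linked to $w_vN$ members of $Y$.
5. Between $1$ and $E+M\tau$ connectors, each linked to $x_0$ and to all hubs.

The graph is connected, and any link of $\mathcal F^-$ forms a triangle with $x_0$. Increasing $N$ by one adds $E+M\tau$ agents, so varying the number of connectors produces every large $n$.

Hub $h$ has degree $(1+o(1))MN\deg_{\mathcal H}h$. Members of $X$ have degree $(1+o(1))EN$, members of $Y$ have degree in $[E,E+\nu]$, and $v\in\mathcal F^+$ has degree $(1+o(1))w_vN$. The links therefore fall into five classes, with the following estimates, uniform for $|\alpha|\le K$.

- (I) Links inside $\mathcal F^-$ contribute $B^{2\alpha}W_v$ to the strength of $v$.
- (II) Links inside $\mathcal F^+$ contribute $(1+o(1))N^{2\alpha}W_v$ to the strength of $v$.
- (III) Hub–follower links contribute $(1+o(1))(MN)^{1+\alpha}S_h^{\mathcal H}$ to hub $h$, and $O(N^\alpha)$ to each follower.
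- (IV) Links meeting $Y$ have total weight at most $cN^{1+\alpha}$ for large $N$, where $c$ does not depend on $M$.
- (V) The remaining $O(1)$ links have total weight $O(N^\alpha)$.

*The point $\alpha=-1$.* Class (I) has total weight at most $\nu/B^2$, and classes (II) and (V) have weight $o(1)$. The links from $\mathcal F^+$ to $Y$ have total weight at most $\nu/E$. The $E^2N$ links from $X$ to $Y$ have total weight between $E/(E+\nu)-o(1)$ and $1$, and contribute at most $1/E$ to any agent. Hence
$$Z(-1)=Z^{\mathcal H}(-1)+2+O(\nu/B)+o(1),$$
$$\max_iS_i(-1)=\max_hS_h^{\mathcal H}(-1)+O(\nu/B)+o(1),$$
with absolute constants in the $O$ terms. Fix $B$ so that $|\bar s(-1)-\pi(-1)|\le1/(2K)+o(1)$. This choice does not depend on $M$.

*The range $-1+1/K\le\alpha\le1$.* Here $N^{2\alpha}\le N^{1+\alpha}$. For large $N$, the classes other than (III) thus have total weight at most $c'N^{1+\alpha}$, with $c'$ independent of $M$. Class (III) has weight at least $c''M^{1/K}N^{1+\alpha}$, where $c''>0$ depends only on $\mathcal H$. Fix $M$ so that class (III) carries all but a fraction $1/(2K)$ of the weight. Then $|\bar s-\pi|\le1/(2K)+o(1)$.

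*The outer ranges.* On $[-K,-1-1/K]$, class (I) carries all but $o(1)$ of the weight. On $[1+1/K,K]$, class (II) does. In both cases $\bar s\to\Phi$ uniformly, and Lemma B.1 completes the proof. ∎

### B.3 Templates for the Middle Layer

**Lemma B.3.**

*(a) Some template has $\pi\le1/K$ on $[-1,0]$ and $|\pi-f|\le1/K$ on $[1/K,1]$.*

*(b) Let $V$ be $\{-1\}$, or $[\theta,1]$ with $-1\le\theta\le0$, or $(\theta,1]$ with $-1\le\theta<0$. There are templates $\mathcal H_K$ whose profiles converge pointwise on $[-1,1]$ to a function that is positive exactly on $V$.*

*Proof.* (a) Take $\mathcal F$ from Lemma B.1, make its centers hubs, and set $D=K+1$. Replace each leaf $u$ by $J$ types. Link each of these types to the center of $u$ and to $Dy_u-1$ private hubs of degree one.

The centers have the strengths (B.1), which are of order $J^{1+\alpha}$. The private hubs have total strength $O(J)$. Hence $\pi\to\Phi$ uniformly on $[1/K,1]$ as $J\to\infty$, and we fix a large $J$.

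Now let $\alpha\le0$. Each type has at least $K$ links to private hubs. These have equal weight, and each is at least as heavy as the link to the center. No link therefore carries more than $1/K$ of the strength of its type. Summing over types gives $S_h^{\mathcal H}\le Z^{\mathcal H}/K$ for every hub $h$.

(b) Take one hub with $K$ pendant types, together with $J$ isolated links. Then
$$\pi(\alpha)=\frac{K^{1+\alpha}}{2K^{1+\alpha}+2J}\quad(\alpha>-1),\qquad\pi(-1)=\frac1{2J+4}.$$
For $V=[-1,1]$, choose $J=0$. For $V=[\theta,1]$ with $\theta>-1$, choose $J=\lceil K^{1+\theta}\rceil$. For $V=(\theta,1]$, choose $J=\lceil K^{1+\theta}\log K\rceil$.

For $V=\{-1\}$, take one type with $K$ pendant hubs, together with one isolated link. Then $\pi(-1)=1/6$, while $\pi(\alpha)=\max(1,K^\alpha)/(2+2K^{1+\alpha})\to0$ for $\alpha>-1$. ∎

### B.4 Proof of Parts (a) and (b)

**Lemma B.4.** *If $U$ is $G_{\delta\sigma}$, there are continuous $f_K:\mathbb R\to[0,1/2]$ with $U=\{\limsup_Kf_K>0\}$. If $U$ is $F_\sigma$, they can be chosen to converge pointwise.*

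*Proof.* We take the distance to the empty set to be infinite. If $U=\bigcup_{r\ge1}\Gamma_r$ with each $\Gamma_r$ closed, let
$$f_K(\alpha)=\sum_{r\ge1}2^{-r-1}\max\{0,\,1-K\operatorname{dist}(\alpha,\Gamma_r)\}.$$
These functions converge to $\sum_r2^{-r-1}\mathbf 1_{\Gamma_r}$.

In general, write $U=\bigcup_{r\ge1}\bigcap_{j\ge1}O_{r,j}$, with $O_{r,j}$ open and decreasing in $j$. Let $\rho_{r,j}(\alpha)=\min\{1,\operatorname{dist}(\alpha,\mathbb R\setminus O_{r,j})\}$. For $k\ge1$, choose a continuous $\chi_k:[0,1]\to[0,1]$ that equals $1$ on $[2^{-k},2^{1-k}]$ and vanishes outside $[2^{-k-1},2^{2-k}]$. List the functions $2^{-r}\chi_k\circ\rho_{r,j}$, over all triples $(r,j,k)$, in one sequence.

If $\alpha\in\bigcap_jO_{r,j}$, then for each $j$ some $k$ gives the value $2^{-r}$, so the upper limit is positive. If $\alpha\notin U$, then for each $r$ only finitely many pairs $(j,k)$ give a nonzero value, so the sequence tends to zero. ∎

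Suppose we have a list of families of networks, each defined for all large $n$. To *splice* them, choose strictly increasing thresholds beyond which the successive families are defined, and use each family from its threshold until the next. This gives a society in which every family appears.

Let $U$ be $G_{\delta\sigma}$ and satisfy both (L1) and (L2), and take $f_K$ from Lemma B.4. The two laws imply that $V=U\cap[-1,1]$ is either a subset of $(0,1]$ or one of the sets in Lemma B.3(b). In the first case, obtain $\mathcal H_K$ by applying Lemma B.3(a) to $f_K$. In the second, obtain it from Lemma B.3(b). In both cases, the profiles $\pi_K$ have positive upper limit exactly on $V$.

Apply Lemma B.2 to $(f_K,K,\mathcal H_K)$ and splice the resulting families. Let $K(n)$ be the index of the family used at size $n$. For each fixed $\alpha$, the quantity $\bar s_n(\alpha)$ differs by $o(1)$ from $f_{K(n)}(\alpha)$ if $|\alpha|>1$, and from $\pi_{K(n)}(\alpha)$ if $|\alpha|\le1$. The failure set is therefore $U$.

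If $U$ is $F_\sigma$, both $f_K$ and $\pi_K$ converge pointwise, so the society is stable. This proves part (b). Taking $f_K=f$ and using Lemma B.3(a) proves Remark 1.

For part (a), it remains to treat a $G_{\delta\sigma}$ set $U$ that satisfies (L1) and contains $-1$. Both $U\setminus\{-1\}$ and $\{-1\}$ are $G_{\delta\sigma}$ and satisfy both laws. Splice their two lists of families alternately. The resulting failure set is their union. ∎

### B.5 Proof of Part (c)

Let $D=\lceil\sqrt n\log n\rceil$ and $q=n/D$, so that $D/q\sim\log^2n$. Fix $f$ and $K$, and take $\mathcal F$ from Lemma B.1. We build two families of networks with minimum degree at least $D$. All estimates are uniform for $|\alpha|\le K$.

*The upper family.* Keep the centers of $\mathcal F$. Divide the other agents as equally as possible into blocks, one for each leaf $u$. Link each member of block $u$ to the center of $u$. Arrange the block on a circle and link each member to the $Dy_u$ nearest members on either side. Finally, join consecutive blocks by one link. The graph is connected and contains triangles.

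By (B.1), the strengths of the centers are asymptotically proportional to the $W_c$. Their links have total weight of order $n(nD)^\alpha$. The other links have total weight of order $nD^{1+2\alpha}$, of which each agent receives a fraction $O(1/n)$. The ratio of the first total to the second is of order $q^\alpha/D$. Thus, uniformly,
$$\bar s\to\Phi\ \text{ on }[1+\tfrac1K,K],\qquad\bar s\to0\ \text{ on }[-K,1].$$

*The lower family.* Keep the centers, and replace each leaf $u$ by $D$ agents linked to the center of $u$. Put the remaining $n-O(D)$ agents in a clique. Link each agent replacing $u$ to $Dy_u$ members of the clique.

Again (B.1) makes the strengths of the centers asymptotically proportional to the $W_c$. The links at centers, the links entering the clique, and the links inside the clique have total weights of order $D^{1+2\alpha}$ times
$$1,\qquad Dq^\alpha,\qquad Dq^{2+2\alpha},$$
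respectively. The first dominates for $\alpha\le-3/2-1/K$. The third dominates for $\alpha\ge-3/2$ and is spread evenly over the clique. Thus, uniformly,
$$\bar s\to\Phi\ \text{ on }[-K,-\tfrac32-\tfrac1K],\qquad\bar s\to0\ \text{ on }[-\tfrac32,K].$$

Now let $U$ be $G_{\delta\sigma}$ and disjoint from $[-3/2,1]$, and take $f_K$ from Lemma B.4. For each $K$, build both families from $f_K$, starting at an $n$ beyond which the errors in the displayed limits are at most $1/K$. Splice the families in order of $K$. The resulting society is dense. It has $\bar s_n\to0$ on $[-3/2,1]$, and $\limsup_n\bar s_n=\limsup_Kf_K$ elsewhere. ∎

## Appendix C. Proofs of the Results in Section 4

### C.1 Proof of Theorem 3

**Part (a).** For an unordered pair of groups $P=\{k,l\}$, with $k=l$ allowed, let $\omega_P(\alpha)$ be its share of the total link weight in the expected network. Let $D_P$ be the product of the two expected degrees. A member of group $k$ has influence
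$$\frac1{n_k}\Big(\omega_{kk}+\tfrac12\sum_{l\ne k}\omega_{kl}\Big).\tag{C.1}$$

Suppose that the failure set has at least $r$ components. Choose points $\gamma_1<\dots<\gamma_{2r-1}$ alternately inside and outside it. Pass to a subsequence along which every $\omega_P(\gamma_j)$ converges and every $n_k$ is either constant or tends to infinity. By stability, the limits of $\bar s_n(\gamma_j)$ are unchanged.

Call a pair *narrow* if it includes a group of constant size. By (C.1), wisdom fails at $\gamma_j$ exactly when some narrow pair has positive limiting share there. For each $j$, choose a pair $P_j$ with positive limiting share at $\gamma_j$, taking it narrow when wisdom fails at $\gamma_j$. Then
$$\left(\frac{D_{P_{j+1}}}{D_{P_j}}\right)^{\gamma_{j+1}-\gamma_j}=\frac{\omega_{P_{j+1}}(\gamma_{j+1})\,\omega_{P_j}(\gamma_j)}{\omega_{P_j}(\gamma_{j+1})\,\omega_{P_{j+1}}(\gamma_j)}.$$
The numerator has a positive limit. The denominator tends to zero, because the narrow pair chosen at the unwise point has vanishing share at the wise point. Hence $D_{P_1}<\dots<D_{P_{2r-1}}$ for large $n$. The pairs are distinct, so $2r-1\le m(m+1)/2$.

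**Part (b).** Let $b=\lfloor m/3\rfloor$ and $b'=m-1-b$. The groups are clubs $X_1,\dots,X_{b'}$ of size $\lceil n^{0.05}\rceil$, singletons $Y_1,\dots,Y_b$, and a mass containing everyone else. Give the clubs and singletons the *scores*
$$z(X_k)=3+4^{k-m},\qquad z(Y_k)=3+4^{k-m}+4^{-m}.$$

Call $\{X_k,X_l\}$ and $\{Y_k,X_l\}$ *active* when $1\le k\le b$ and $k\le l\le b'$. There are $bb'-\binom b2$ active pairs of each kind. Checking the three residues of $m$ modulo $3$ shows that this number is $r$.

The score $\zeta$ of an active pair is the sum of its two scores. Thus $4^m(\zeta-6)$ equals $4^k+4^l$ for the first kind and $4^k+4^l+1$ for the second. The numbers $4^k+4^l$ are distinct multiples of $4$, and $l\le m-2$. The $2r$ scores are therefore distinct, lie in $(6,7)$, and alternate in kind. We take them as $\beta_1<\alpha_1<\dots<\beta_r<\alpha_r$.

Let $\eta=10^{-4}$, and choose the linking probabilities as follows.

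- Within the mass, the probability is $n^{-1/3}$.
- Between the mass and a group of score $z$, it is $n^{-0.1+\eta z}$.
- For an active pair of score $\zeta$, it is chosen to give $n^{0.05-\eta\zeta^2/2}$ expected links. This exponent lies in $(0.04,0.05)$, so the choice is feasible for large $n$.
- All other probabilities are zero.

Expected degrees are asymptotic to $n^{2/3}$ in the mass, and to $n^{0.9+\eta z}$ in a group of score $z$. The expected network is therefore dense. It is also stable, because for fixed $\alpha$ each strength, and their total, is asymptotic to a constant times a power of $n$.

An active pair of score $\zeta$ has total weight $(1+o(1))n^{L_\zeta(\alpha)}$, where
$$L_\zeta(\alpha)=0.05+1.8\alpha+\frac\eta2\big(\alpha^2-(\alpha-\zeta)^2\big).$$
At $\alpha=\zeta$, this exponent exceeds that of every other active pair. It also exceeds the exponent $5/3+4\alpha/3$ of the links within the mass, and the bound $0.96+1.58\alpha$ on the exponent of the links leaving the mass. So at $\alpha=\zeta$ this pair carries all but $o(1)$ of the weight. By (C.1), the largest influence in the expected network tends to $1/2$ if the pair contains a singleton, and to $0$ otherwise.

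For the realized network, all expected degrees and all nonzero expected link counts between groups are at least $n^{0.04}$. Chernoff's bound and the Borel–Cantelli lemma give the following, almost surely for large $n$:

- All degrees and link counts are within a factor $1+o(1)$ of their means.
- Any two members of the mass have a common neighbor, so the graph is connected and non-bipartite.
- No club member has more than $\log^2n$ links to club members, since the expected number is bounded.

The same pair therefore dominates at $\alpha=\zeta$. If it contains a singleton, that agent's influence tends to $1/2$. Otherwise it has at least $n^{0.04}$ links of asymptotically equal weight, and no agent meets more than $\log^2n$ of them. In that case $\bar s_n\to0$. ∎

### C.2 Proof of Theorem 4

Assume $\varepsilon<1$. After changing $g$ by at most $\varepsilon/4$, we may assume that it takes values in $[\varepsilon/4,1-\varepsilon/4]$.

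**One peak.** For $a\in I$ and $\kappa>0$, put $\rho=g(a)$. Let $\mathbf Q_a(\alpha)$ be the stochastic matrix on $\{0,1\}$ whose row $k$ is proportional to
$$\big(1+(-1)^{k+l}\rho\big)\,e^{\kappa(\alpha-a)l},\qquad l=0,1.$$
Its second eigenvalue is its determinant,
$$h_a(\alpha)=\frac{2\rho}{1+\rho^2+(1-\rho^2)\cosh\big(\kappa(\alpha-a)\big)}.$$
Thus $0<h_a\le g(a)$, with equality at $\alpha=a$.

By uniform continuity of $g$, we can fix $\kappa$ so large that $h_a\le g+\varepsilon/4$ on $I$ for every $a\in I$. The relatively open sets $\{h_a>g-\varepsilon/4\}$ cover $I$. A finite subcover gives $a_1,\dots,a_r$ with $|\max_jh_{a_j}-g|\le\varepsilon/4$ on $I$.

**Superposition.** Index the groups by $k\in\{0,1\}^r$, and define
$$\Delta_k=e^{\kappa\sum_jk_j},\qquad e_{kl}=\prod_{j=1}^r\big(1+(-1)^{k_j+l_j}g(a_j)\big)\,e^{-\kappa a_j(k_j+l_j)}.$$
Choose group proportions $\mu_k$ proportional to $\Delta_k^{-1}\sum_le_{kl}$. Set $p_{kl}=c\,e_{kl}/(\mu_k\mu_l)$, with $c>0$ small enough that every $p_{kl}<1$.

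The expected degree of group $k$ is asymptotic to $n\sum_l\mu_lp_{kl}$, which is proportional to $\Delta_k$. Row $k$ of the limiting group-level learning matrix is therefore proportional to $e_{kl}\Delta_l^\alpha$. This matrix is $\mathbf Q_{a_1}(\alpha)\otimes\dots\otimes\mathbf Q_{a_r}(\alpha)$. Its eigenvalues are products of eigenvalues of the factors, so its second eigenvalue is $\max_jh_{a_j}(\alpha)\le1-\varepsilon/4$. All three standing assumptions follow.

**The realized network.** Let $\mathbf R$ be the $n\times n$ matrix whose entries, including the diagonal, are the linking probabilities. The nonzero eigenvalues of its learning matrix are those of its group-level matrix, which converges uniformly on $I$ to the tensor product above.

The realized matrix $\mathbf T$ is similar to the symmetric matrix $\mathbf{HAH}$, where $\mathbf H$ is diagonal and $H_{ii}^2=d_i^\alpha/\sum_jA_{ij}d_j^\alpha$. Define $\mathbf H_*$ from $\mathbf R$ in the same way. Its diagonal entries are of order $n^{-1/2}$.

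With probability tending to one, every agent's number of neighbors in every group is within a factor $1+o(1)$ of its mean. On this event, $H_{ii}=(1+o(1))(H_*)_{ii}$, uniformly in $i$ and $\alpha\in I$. Also $\|\mathbf A-\mathbf R\|=o(n)$ in probability, because $\mathbb E\operatorname{tr}(\mathbf A-\mathbb E\mathbf A)^4=O(n^3)$ and $\|\mathbb E\mathbf A-\mathbf R\|\le1$. Hence
$$\sup_{\alpha\in I}\|\mathbf{HAH}-\mathbf H_*\mathbf R\mathbf H_*\|\to0$$
in probability. By Weyl's inequality for singular values, $|\lambda_2(\mathbf T(\alpha))|\to\max_jh_{a_j}(\alpha)$ in probability, uniformly on $I$. This limit is within $\varepsilon/2$ of the original $g$. ∎

## References

Bernstein, S. 1912. "Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités." *Communications of the Kharkov Mathematical Society* 13: 1–2.

Bollobás, B., and P. Erdős. 1998. "Graphs of Extremal Weights." *Ars Combinatoria* 50: 225–233.

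Bonaventura, M., V. Nicosia, and V. Latora. 2014. "Characteristic Times of Biased Random Walks on Complex Networks." *Physical Review E* 89: 012803.

Cheng, C., X. Han, X. Tong, Y. Wu, and Y. Xing. 2025. "Degree-Weighted Social Learning." arXiv:2311.07010, version of December 2025.

DeGroot, M. H. 1974. "Reaching a Consensus." *Journal of the American Statistical Association* 69: 118–121.

DeMarzo, P. M., D. Vayanos, and J. Zwiebel. 2003. "Persuasion Bias, Social Influence, and Unidimensional Opinions." *Quarterly Journal of Economics* 118: 909–968.

Fronczak, A., and P. Fronczak. 2009. "Biased Random Walks in Complex Networks: The Role of Local Navigation Rules." *Physical Review E* 80: 016107.

Golub, B., and M. O. Jackson. 2010. "Naïve Learning in Social Networks and the Wisdom of Crowds." *American Economic Journal: Microeconomics* 2 (1): 112–149.

Golub, B., and M. O. Jackson. 2012. "How Homophily Affects the Speed of Learning and Best-Response Dynamics." *Quarterly Journal of Economics* 127: 1287–1338.

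Gómez-Gardeñes, J., and V. Latora. 2008. "Entropy Rate of Diffusion Processes on Complex Networks." *Physical Review E* 78: 065102.

Hahn, H. 1919. "Über die Menge der Konvergenzpunkte einer Funktionenfolge." *Archiv der Mathematik und Physik* 28: 34–45.

Sierpiński, W. 1921. "Sur l'ensemble des points de convergence d'une suite de fonctions continues." *Fundamenta Mathematicae* 2: 41–49.

Witsenhausen, H. S. 1975. "On Sequences of Pairs of Dependent Random Variables." *SIAM Journal on Applied Mathematics* 28: 100–113.
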